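# Clustering Mixture Models at Every Separation via an Equivalence of Speed and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to cluster $n$ samples from a uniform mixture of $k$ distributions on $\mathbb R^d$. Diakonikolas, Kane, Kongsgaard, Li and Tian used tools from robust statistics to obtain almost-linear time when the means are $\widetilde\Omega(\sqrt k)$ apart. Spherical Gaussians remain clusterable down to polylogarithmic separation.

We show that robustness governs the cost of clustering throughout this range, for *every* configuration of means. Up to polylogarithmic factors in $q$ and in the noise level, Gaussian samples can be labeled from $q$ adaptive one-dimensional projections if and only if their labels stay identifiable after an adversary adds noise of covariance $\mathbf I/q$. Given $d\cdot\mathrm{poly}(k)$ samples, an unsupervised algorithm attains the corresponding time $\widetilde O(n(d+k)q)$. At $q=1$, we need only $\widetilde O(dk)$ samples and $\widetilde O(nd)$ time, and assume neither Gaussianity nor separation.

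For separation $\Delta\le\sqrt k$ and $d\ge k$, the resulting cost is $\widetilde O(ndk/\Delta^2)$. This is optimal for projection-based methods, and any polynomial improvement yields a subquadratic algorithm for the light bulb problem. With fast matrix multiplication, we reach almost-linear time at separation $\widetilde O(k^{0.34})$.

## 1 Introduction

We determine how the cost of clustering a mixture depends on the geometry of its means. Two questions motivate this work.

**The cost of clustering.** The classical algorithms for separated mixtures run $k$-PCA and then compare distances, in time $\widetilde O(ndk)$. They need separation about $\sqrt k$ for Gaussians of bounded covariance [AM05], and about $k^{1/4}$ for spherical Gaussians [VW04]. In the spherical case, polylogarithmic separation suffices in a larger polynomial time [LL22].

The factor $k$ in the runtime was removed by [DKKLT22], whose algorithm takes time $O(n^{1+\epsilon_0}\max(k,d))$ at separation $\sqrt k\log k$. To our knowledge, no comparable speedup is known at polynomially smaller separation.

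**Question 1.** *Which mixtures can be clustered in nearly-linear time, and what do the others cost?*

**Speed and robustness.** The algorithm of [DKKLT22] goes through list-decodable mean estimation and tolerates any noise of bounded covariance. For such noise, separation $\sqrt k$ is statistically necessary in the worst case. One might therefore hope that an algorithm designed for Gaussian noise could be equally fast at much smaller separation.

**Question 2.** *Must a fast clustering method be robust? Can every robustly identifiable mixture be clustered quickly?*

### 1.1 Our results

We answer both parts of Question 2 positively for methods that examine points through one-dimensional projections.

**Theorem 1** (informal, see Theorem 6). *Fix means $\mu_1,\dots,\mu_k$ and $q\ge1$. Up to $\mathrm{polylog}(k)$ factors in $q$ and in the noise level, the following are equivalent for the spherical Gaussian mixture with these means.*

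1. *Some classifier that knows the means labels most points from $q$ adaptive projections each.*
2. *Most labels remain statistically identifiable when each component is convolved with an arbitrary centered distribution of covariance at most $\mathbf I/q$.*

*If these hold and the means are $\mathrm{polylog}(k)$-separated, then $n\ge d\cdot\mathrm{poly}(k)$ samples can be clustered in time $\widetilde O(n(d+k)q)$ without knowing the means.*

For $q=1$, we remove the Gaussian assumption, the separation and the large sample size.

**Theorem 2** (informal, see Theorem 5). *Given $n=\widetilde\Omega(dk)$ samples from any uniform mixture with covariances at most $\mathbf I$, an $\epsilon$-fraction of them corrupted, one can cluster in time $\widetilde O(nd)$ with error $O(\mathsf C+\epsilon)+0.01$. Here $\mathsf C$ is the worst-case Bayes error for the same means under covariances at most $\mathrm{polylog}(nd)\,\mathbf I$.*

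This covers separation $\widetilde O(\sqrt{\min(k,d)})$ and has no $nk$ term in its runtime. It also covers some mixtures whose means span $k-1$ dimensions and are only polylogarithmically separated (Remark 1).

For separation $\Delta$ and $d\ge k$, Theorem 1 gives $q=\widetilde\Theta(1+k/\Delta^2)$ in the worst case (Corollary 1). Much of this tradeoff is attainable at the sample size of [DKKLT22], up to logarithms.

**Theorem 3** (informal, see Theorem 7). *Let $d\ge k$, $n=\widetilde\Omega(dk)$, $\Delta=\widetilde\Omega(k^{1/4})$ and $s=\max(1,k/\Delta^2)$. Spherical Gaussians with separation $\Delta$ can be clustered in time $\widetilde O(nds+d^2s^4)$. With fast matrix multiplication, separation $\widetilde\Omega(k^{0.34})$ suffices for almost-linear time.*

The first bound is $\widetilde O(nds)$ when $\Delta\ge k^{1/3}$. It is polynomially smaller than $ndk$ when $\Delta\ge k^{1/4+\Omega(1)}$.

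Our last result concerns arbitrary algorithms. The light bulb problem [Val88] asks for one $\rho$-correlated pair among $n$ random sequences. All algorithms we know whose exponent stays bounded below $2$ as $\rho\to0$ use fast matrix multiplication or related bilinear algorithms [Val15, KKK18, AZ23].

**Theorem 4** (informal, see Theorem 8). *Let $\Delta\le\sqrt d/\mathrm{polylog}(nd)$. If spherical Gaussians can be clustered in time $ndk/(t\Delta^2)\ge nd$, then the light bulb problem can be solved in time $\widetilde O(n^2/t)$ for every constant $\rho$. The reduction uses no fast matrix multiplication.*

For $k\gg d$, [DKKLT22] suggested that the $nk$ cost of assigning points to centers may be unavoidable. Theorem 2 avoids it above separation $\widetilde\Theta(\sqrt d)$. Below that separation, an almost-linear algorithm would solve the light bulb problem in almost-linear time.

**Scope.** We treat uniform weights. The comparisons for individual mixtures lose a polylogarithmic factor in the noise level. The unconditional lower bound concerns projections and does not bound the time of all algorithms, as the last part of Theorem 3 shows.

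### 1.2 Technical overview

#### 1.2.1 Prior approaches and their limitations

Spectral methods project every point onto $k$ directions, however easy the instance is. The multifilter of [DKKLT22] splits the data along one direction at a time, which requires the means to vary more than the noise along that direction. For $k$ orthogonal means at distance $\Delta\ll\sqrt k$, their variance is $O(\Delta^2/k)$ in every direction, so no such split exists.

#### 1.2.2 Our techniques

**Fast classifiers are robust.** Noise of covariance $\eta^2\mathbf I/q$ has energy at most $\eta^2$ in $q$ directions chosen independently of it. Gaussian noise hides so small a perturbation, even from an adaptive classifier.

**Robust mixtures have fast classifiers.** Call a set of at least two means *ambiguous* if it has small spread in every $q$-dimensional subspace. An adversary can confuse the labels in such a set. We build a tree of polylogarithmic depth, whose nodes each read $\widetilde O(q)$ projections and whose leaves are singletons or ambiguous sets. Each step halves either the set of candidate labels or the dimension in which they may still be spread out.

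**Working with few samples.** For $q=1$ we grow a tree directly on the data. We use the one-shot potential of [DKKLT22], replacing its overlapping splits with disjoint random cuts. For Theorem 3, we represent an approximate projection onto the span of the means as a product of minibatch matrices, and apply it to only $\widetilde O(s^2)$ vectors.

**Hardness.** We turn one set of bulbs into centers and the other into noise vectors. The correlated bulb produces a point containing two centers, only one of which we added. No algorithm can tell which one, and we detect its mistakes.

### 1.3 Related work

**Mixture models.** The closest work is [DKKLT22]. In polynomial time, [DKLP25] handle bounded-covariance components of different scales at the optimal worst-case separation. Low-degree lower bounds such as [CV26] concern the boundary of polynomial time, while we study the exponent of the runtime. When $d\ge k^{3.2}$, fast rectangular multiplication already makes $k$-PCA almost linear. Theorem 3 covers all $d\ge k$, and Theorems 1 and 2 use no fast multiplication.

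**Robustness and borrowed techniques.** A link between robustness thresholds and computational thresholds was suggested in [CSV17], which also used padded decompositions. Spectral trees for nearest neighbor search under Gaussian noise appear in [AAKK14]. Our divergence calculation is in the style of adaptive sensing lower bounds [ACD13]. Polynomial filters followed by sketching are used for spectral clustering in [TPGV16]. Our reduction borrows the grouping of bulbs from [Val15], and its change of distribution resembles the rejection kernels of [BBH18].

### 1.4 Organization

Section 2 defines our benchmarks and shows that speed implies robustness. Section 3 treats $q=1$ as a warmup, and Section 4 treats general $q$. Sections 5 and 6 prove Theorems 3 and 4.

## 2 Preliminaries

### 2.1 Notation

We fix a small constant $\gamma>0$ and assume $k\ge2$. The letter $C$ denotes a sufficiently large constant, which may depend on $\gamma$ and vary between occurrences. Constants in error bounds such as $O(\epsilon+\gamma)$ are absolute. The notation $\widetilde O$ hides powers of $\log(ndk)$, and we count real arithmetic operations.

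We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_V$ for the orthogonal projection onto $V$. Throughout, $z$ is uniform on $[k]$ and $g\sim\mathcal N(0,\mathbf I)$ is independent of $z$. The *error* of a clustering is the fraction of mislabeled points under the best one-to-one matching of clusters to components. Points of unmatched clusters count as mislabeled.

### 2.2 Technical tools

We use Chernoff bounds, the Hanson–Wright inequality, and the Johnson–Lindenstrauss (JL) lemma for Gaussian matrices and random subspaces. We also need the following results.

**Fact 1** ([JLT20, Lemma 7]). *If $\mathbf A\succeq\mathbf B\succeq0$ and $p\in\mathbb N$, then $\operatorname{Tr}\mathbf B^{p+1}\le\operatorname{Tr}(\mathbf A^p\mathbf B)$.*

**Fact 2** ([Bar96, FRT04]). *Given a pseudometric on at most $k$ points and $D>0$, one can sample in polynomial time a partition into cells of diameter at most $D$ that cuts each ball of radius $r$ with probability $O(r\log(2k)/D)$.*

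**Fact 3** ([HMT11, MM15]). *Let $\mathbf A$ be $N\times d$. Using $\widetilde O(k)$ products of $\mathbf A$ or $\mathbf A^\top$ with vectors and $\widetilde O((N+d)k^2)$ further time, one can find a rank-$k$ orthogonal projection $\mathbf P$ such that $\|\mathbf A(\mathbf I-\mathbf P)\|\le2\sigma_{k+1}(\mathbf A)$ with probability $1-\gamma$.*

In the next two facts, $\ell\ge\max(2,\log d)$ and $\|\mathbf Z\|_{L^\ell}:=(\mathbb E\|\mathbf Z\|^\ell)^{1/\ell}$.

**Fact 4** ([Rud99], moment form). *Let $y_1,\dots,y_b\in\mathbb R^d$ be i.i.d., with $\mathbf S=\mathbb E\,y_1y_1^\top$ and $\kappa=(\mathbb E\max_i\|y_i\|^{2\ell})^{1/\ell}$. Then*
$$\Big\|\tfrac1b\sum_i y_iy_i^\top-\mathbf S\Big\|_{L^\ell}=O\Big(\sqrt{\ell\kappa\|\mathbf S\|/b}+\ell\kappa/b\Big).$$

**Fact 5** ([HNTW22]). *Let $\mathbf Y_1,\dots,\mathbf Y_N$ be independent $d\times d$ matrices with $\|\mathbb E\mathbf Y_i\|\le1$ and $\|\mathbf Y_i-\mathbb E\mathbf Y_i\|_{L^\ell}\le\sigma\le(\ell N)^{-1/2}$. Their product $\mathbf Z$ satisfies $\|\mathbf Z-\mathbb E\mathbf Z\|_{L^\ell}=O(\sigma\sqrt{\ell N})$.*

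**Fact 6** ([LL22]). *If the means are $C\log(2k)$-separated, then $\mathrm{poly}(d,k)$ samples of $\mu_z+g$ and $\mathrm{poly}(d,k)$ time suffice to estimate all means within $1/4$, up to permutation, with probability $1-\gamma$.*

The last fact follows by expanding squares.

**Fact 7.** *Let $x=c_a+g+e$. If $\|\Pi_V(x-c_b)\|\le\|\Pi_V(x-c_a)\|$, then*
$$\|\Pi_V(c_b-c_a)\|\le2|\langle g,u\rangle|+2\|\Pi_Ve\|,$$
*where $u$ is a unit vector parallel to $\Pi_V(c_b-c_a)$.*

### 2.3 Projections, robustness, and ambiguous sets

Fix the means. A *$q$-projection classifier* adaptively chooses vectors $v_1,\dots,v_q$, observes each $\langle v_t,x\rangle$, and outputs a label. It may be randomized, may depend on the means, and has unlimited computation.

**Definition 1** (Benchmarks). Below, $e$ is centered and independent of $g$ given $z$, and its law may depend on $z$.

- $\mathsf P(q,L)$ is the infimum error of a $q$-projection classifier on $\mu_z+Lg$.
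- $\mathsf R(\tau,L)$ is the supremum of the Bayes error on $\mu_z+Lg+e$, over all $e$ with $\operatorname{Cov}(e\mid z)\preceq\tau L^2\mathbf I$.
- $\mathsf C(L)$ is the supremum of the Bayes error on $\mu_z+e$, over all $e$ with $\operatorname{Cov}(e\mid z)\preceq L^2\mathbf I$.

The Bayes classifier knows the means and the law of $e$. Clearly $\mathsf R(1,L)\le\mathsf C(2L)$.

**Lemma 1** (Speed implies robustness). *For all $\eta>0$, $\mathsf R(\eta^2/q,L)\le\mathsf P(q,L)+\eta/2$.*

*Proof.* By Gram–Schmidt, we may assume that a classifier makes at most $q$ queries and that they are orthonormal. On input $\mathcal N(\mu,L^2\mathbf I)$, the $t$-th answer given the past then has law $\mathcal N(\langle v_t,\mu\rangle,L^2)$.

Fix a label $a$. For a vector $e$, let $\mathcal T_e$ be the law of the transcript on $\mu_a+e+Lg$, and let $V$ be the span of the queries. The chain rule gives
$$\mathrm{KL}(\mathcal T_0\,\|\,\mathcal T_e)=\frac{\mathbb E_{\mathcal T_0}\|\Pi_Ve\|^2}{2L^2}.$$
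Under $\mathcal T_0$ the law of $V$ does not depend on $e$, so the average of this quantity over $e$ is at most $\eta^2/2$. By Pinsker's and Jensen's inequalities, adding $e$ increases the error by at most $\eta/2$. ∎

**Definition 2** (Width and ambiguity). For $T\subseteq[k]$, let $\bar\mu_T$ and $\operatorname{Cov}(T)$ be the mean and covariance of $\{\mu_a\}_{a\in T}$. The *$q$-width* $w_q(T)$ is defined by
$$w_q(T)^2:=\max_{\dim V\le q}\frac1{|T|}\sum_{a\in T}\|\Pi_V(\mu_a-\bar\mu_T)\|^2 .$$
This is the sum of the top $q$ eigenvalues of $\operatorname{Cov}(T)$. The *ambiguity* $\mathsf A(q,\theta)$ is the largest fraction of $[k]$ covered by disjoint sets $T$ with $|T|\ge2$ and $w_q(T)\le\theta$.

**Lemma 2** (Robustness excludes ambiguity). *$\mathsf A(q,L/4)\le8\,\mathsf R(1/q,L)$.*

*Proof.* Take disjoint sets attaining the ambiguity, and put $e=0$ for labels outside them. For one such set $T$, let $V$ be the top $q$-dimensional eigenspace of $\operatorname{Cov}(T)$, or $\mathbb R^d$ if $q\ge d$. Given $z=a\in T$, draw $b\in T$ uniformly and let $e=\Pi_{V^\perp}(\mu_b-\bar\mu_T)$. This is centered, with covariance at most $(w_q(T)^2/q)\,\mathbf I$. The observation is
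$$\Big[\bar\mu_T+\Pi_{V^\perp}(\mu_a+\mu_b-2\bar\mu_T)+Lg\Big]+\Pi_V(\mu_a-\bar\mu_T).$$

The bracket is symmetric in $a$ and $b$. From it alone, any classifier recovers $a$ with probability at most $\frac12(1+1/|T|)\le\frac34$. Shifting $Lg$ by a vector $y$ changes its law by at most $\|y\|/(2L)$ in total variation. The last term therefore raises the success probability by at most $w_q(T)/(2L)\le\frac18$. So the error given $z\in T$ is at least $\frac18$. ∎

**Lemma 3.** *If the means are $\Delta$-separated and lie in an $r$-dimensional affine space, then $w_q(T)^2\ge\frac{\Delta^2}{4}\min(1,q/r)$ whenever $|T|\ge2$.*

*Proof.* The matrix $\operatorname{Cov}(T)$ has rank at most $r$. Its trace is $\frac1{2|T|^2}\sum_{a,b\in T}\|\mu_a-\mu_b\|^2\ge\Delta^2/4$. ∎

## 3 Warmup: nearly-linear time without separation

### 3.1 Partitioning by random grids

Set
$$\ell=\lceil C\log(nd)\rceil,\quad p=\lceil\log_22d\rceil,\quad K=(2p^2+1)\,\ell\lceil\log_2n\rceil,\quad W=2K/\gamma .$$
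To *cut along* $v\ne0$, draw $\xi$ uniformly from $[0,W)$ and refine the current partition by the value of $\lfloor(\langle v,x\rangle/\|v\|+\xi)/W\rfloor$. For a partition $\mathcal P$ of a point set $U$, let
$$\boldsymbol\Sigma(\mathcal P)=\frac1{|U|}\sum_{G\in\mathcal P}\sum_{x\in G}(x-\bar x_G)(x-\bar x_G)^\top,$$
where $\bar x_G$ is the mean of $G$. Refining $\mathcal P$ decreases this matrix in the Loewner order.

> **Algorithm 1:** $\mathsf{GridFilter}(U)$
>
> 1. If $|U|=1$, output $U$ and stop. Otherwise set $\mathcal P_0=\{U\}$.
> 2. For $t=0,\dots,2p^2$: let $\mathbf Y=\mathbf I$ if $t=0$, and $\mathbf Y=\boldsymbol\Sigma(\mathcal P_t)^p$ otherwise. Draw $g_1,\dots,g_\ell\sim\mathcal N(0,\mathbf I)$. Obtain $\mathcal P_{t+1}$ by cutting along each nonzero $\mathbf Yg_j$.
> 3. Output the final cell with more than $|U|/2$ points, if there is one. Recurse on every other cell.

**Lemma 4.** *On $n$ points, $\mathsf{GridFilter}$ runs in time $\widetilde O(nd)$. With probability $1-\gamma$, every output cluster has covariance at most $16W^2\mathbf I$.*

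*Proof.* Multiplying a vector by $\boldsymbol\Sigma(\mathcal P_t)$ takes time $O(|U|d)$. There are at most $\log_2n$ levels of nontrivial calls, and the sets on each level are disjoint. This gives the runtime.

The covariance bound follows the potential argument of [DKKLT22]. By JL, with probability $1-\gamma$, in every round and for all $x,x'$ sharing a new cell,
$$\|\mathbf Y(x-x')\|^2\le\frac2\ell\sum_j\langle\mathbf Yg_j,x-x'\rangle^2\le\frac{2W^2}\ell\sum_j\|\mathbf Yg_j\|^2\le4W^2\operatorname{Tr}\mathbf Y^2 .$$
Write $\boldsymbol\Sigma_t=\boldsymbol\Sigma(\mathcal P_t)$ and $B=4W^2$. Averaging over pairs gives $\operatorname{Tr}(\mathbf Y^2\boldsymbol\Sigma_{t+1})\le\frac B2\operatorname{Tr}\mathbf Y^2$.

Let $\Phi_t=\operatorname{Tr}\boldsymbol\Sigma_t^{2p}$. Round $0$ gives $\Phi_1\le(dB)^{2p}$. For $t\ge1$, splitting the eigenvalues at $B$ and applying Fact 1 gives
$$\Phi_{t+1}\le\tfrac1B\operatorname{Tr}\boldsymbol\Sigma_{t+1}^{2p+1}+dB^{2p}\le\tfrac12\Phi_t+dB^{2p}.$$
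The final potential is thus at most $3dB^{2p}\le(2B)^{2p}$, so the final matrix has norm at most $2B$. A cell holding more than half of $U$ has covariance at most $4B\,\mathbf I$. ∎

### 3.2 Full guarantee

**Theorem 5.** *Draw $n\ge Cdk\log(2dk)$ samples from a uniform mixture with means $\mu_a$ and covariances at most $\mathbf I$. Let an adversary replace any $\epsilon n$ of them. Then $\mathsf{GridFilter}$ runs in time $\widetilde O(nd)$ and has expected error at most*
$$1.1\,\mathsf A(1,13W)+O(\epsilon+\gamma)\;\le\;9\,\mathsf C(104W)+O(\epsilon+\gamma),$$
*where $W=O(\log^4(nd))$.*

*Proof.* Let $S_a$ consist of the unreplaced samples of component $a$ with $\|x-\mu_a\|^2\le d/\gamma$. By Markov's inequality, at most $(\epsilon+\gamma)n$ points lie outside these sets in expectation. By scalar and matrix Chernoff bounds, with probability $1-\gamma$ each component contributes between $0.9n/k$ and $1.1n/k$ samples, and
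$$\sum_{x\in S_a}(x-\mu_a)(x-\mu_a)^\top\preceq\frac{3n}k\mathbf I.\tag{1}$$
Fix such a dataset.

*Most points stay with their mean.* Follow the region of space containing $\mu_a$ through the recursion. At most $K$ cuts are applied to it, and the direction of each is chosen before its shift. A cut along a unit vector $v$ separates $x$ from $\mu_a$ with probability at most $|\langle v,x-\mu_a\rangle|/W$. By (1) and Cauchy–Schwarz, it separates at most $2n/(kW)$ points of $S_a$ in expectation. The total over all cuts and components is at most $\gamma n$.

The points of $S_a$ that are never separated from $\mu_a$ end in a single output cluster. Call them *retained* if there are at least $n/(2k)$ of them. A component with no retained points has lost at least $0.4n/k$ samples. Hence the number $Z$ of points that are not retained has expectation $O(\epsilon+\gamma)n$.

*Mixed clusters are ambiguous.* Assume the conclusion of Lemma 4. Clusters in which fewer than half the points are retained contain at most $2Z$ points in total. For any other cluster $G$, let $T_G$ be the set of components retained in it, so that $|G|\le2.2|T_G|n/k$. For a unit vector $v$, summing over retained points gives
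$$\frac n{2k}\sum_{a\in T_G}\langle v,\mu_a-\bar x_G\rangle^2\le2\cdot16W^2|G|+2\cdot\frac{3n}k|T_G| .$$
Thus $w_1(T_G)\le13W$.

The sets $T_G$ are disjoint, so those of size at least two account for at most $1.1n\,\mathsf A(1,13W)$ retained points. Match each cluster with $|T_G|=1$ to its component. The error is at most $1.1\,\mathsf A(1,13W)+3Z/n$. The second bound follows from Lemma 2 and $\mathsf R(1,L)\le\mathsf C(2L)$. ∎

**Remark 1.** By Lemma 3, the ambiguity vanishes when $\Delta>26W\sqrt{\min(k,d)}$. It can vanish at far smaller separation.

Index the means by the leaves of a complete binary tree, and give each internal node its own coordinate. Set that coordinate to $+\theta$ on the node's left subtree, $-\theta$ on its right subtree, and $0$ elsewhere. The means span $k-1$ dimensions and have separation $2\theta$. For any $T$ with $|T|\ge2$, some subtree contains between one third and two thirds of $T$. The coordinate of its parent shows that $w_1(T)\ge\theta/3$. So $\theta=40W$ suffices.

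## 4 Fast classifiers for all robust mixtures

We first construct a classifier from approximate means. We then show how to learn those means.

### 4.1 Building the tree

Suppose we have centers $c_a$ with $\|c_a-\mu_a\|\le2$. Let $H_0$ be their span, and set
$$m=\max(q,\lceil C\log 2k\rceil),\qquad D=C\log^{3.5}(2k).$$
A node stores a label set $T$, a reference size $t$, and a subspace $H$. The root is $([k],k,H_0)$.

> **Algorithm 2:** $\mathsf{BuildTree}(T,t,H)$
>
> 1. If $|T|=1$, return a leaf.
> 2. If $\dim H\le m$, let $V=H$. Otherwise draw random $m$-dimensional subspaces $V\subset H$ until, for all $a,b\in T$,
> $$\|\Pi_V(c_a-c_b)\|^2\ge\frac{m}{2\dim H}\|\Pi_H(c_a-c_b)\|^2 .$$
> 3. Partition $T$ by Fact 2, with diameter $D$ and distances $\|\Pi_V(c_a-c_b)\|$.
> 4. Create a child for each cell $T'$, using the first rule that applies.
>    - If $|T'|\le t/2$, *reset*: call $\mathsf{BuildTree}(T',|T'|,H_0)$.
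>    - If $V=H$, make $T'$ a leaf.
>    - Otherwise call $\mathsf{BuildTree}(T',t,H')$. Here $H'\subset H$ is spanned by the top $\lfloor\dim H/2\rfloor$ eigenvectors of the covariance of $\{\Pi_Hc_a\}_{a\in T'}$.

To classify $x$, start at the root. At each node, find the label $b\in T$ minimizing $\|\Pi_V(x-c_b)\|$ and move to the child containing $b$. At a leaf, output any of its labels.

By JL, each draw in Line 2 succeeds with probability at least $1/2$. Construction therefore takes expected time $d\cdot\mathrm{poly}(k)$. Each reset at least halves $t$, and every other recursive call at least halves $\dim H$. So a path has at most $h=(1+\log_2k)^2$ internal nodes. With the projected centers stored, classification uses at most $hm$ projections and $O(hm(d+k))$ time.

**Lemma 5.** *Every leaf $T$ has $w_q(T)\le\theta:=3D(1+\log_2k)+2$.*

*Proof.* Assume $|T|\ge2$. Let $T_0\supseteq\dots\supseteq T_J=T$ be the path starting at the last reset, or at the root if there was none. Let $H_0\supseteq\dots\supseteq H_{J-1}$ be its subspaces, and put $H_J=\{0\}$. We have $J\le1+\log_2k$.

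Write $\mathbf C_j$ for the covariance of $\{c_a\}_{a\in T_j}$. Since $|T_J|>|T_0|/2$, we have $\mathbf C_J\preceq2\mathbf C_j$ for every $j$. Decompose $H_0$ into the orthogonal pieces $E_j=H_j\cap H_{j+1}^\perp$.

For $j<J-1$, Lines 2 and 3 bound the trace of $\mathbf C_{j+1}$ on $H_j$ by $2D^2\dim H_j/m$. The space $E_j$ excludes the top $\lfloor\dim H_j/2\rfloor$ eigenvectors, so the remaining eigenvalues are at most $4D^2/m$. Hence
$$\Pi_{E_j}\mathbf C_J\Pi_{E_j}\preceq\frac{8D^2}m\mathbf I .$$
For $j=J-1$ we have $V=E_j$, so the trace of $\Pi_{E_j}\mathbf C_J\Pi_{E_j}$ is at most $D^2$.

Since $q\le m$, in both cases the points $\{\Pi_{E_j}c_a\}_{a\in T}$ have $q$-width at most $3D$. The $q$-width is a seminorm of the tuple of points, so $\{c_a\}_{a\in T}$ has $q$-width at most $3DJ$. Replacing $c_a$ by $\mu_a$ adds at most $2$. ∎

**Proposition 1.** *The classifier errs on $\mu_z+g$ with probability at most $\mathsf A(q,\theta)+\gamma$, over both the tree and the sample.*

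*Proof.* Condition on the tree and on $z=a$. Consider the path to the leaf containing $a$, which does not depend on $g$. Apply Fact 7 with $e=\mu_a-c_a$, and take a union bound over at most $hk$ Gaussian variables. With probability $1-\gamma/2$, at every node of this path the selected center is within $r=O(\sqrt{\log2k})$ of $c_a$ after projection onto $V$.

By Fact 2 and the choice of $D$, the ball of radius $r$ about $a$ is cut somewhere along the path with probability $O(hr\log(2k)/D)\le\gamma/2$. If neither bad event occurs, the sample reaches the leaf containing $a$. It is then labeled correctly unless that leaf has at least two labels. Leaves are disjoint, so by Lemma 5 such leaves cover at most an $\mathsf A(q,\theta)$ fraction of $[k]$. ∎

### 4.2 Learning the means

The following step removes the large eigenvalues of the signal. We use it again in Section 5.

**Lemma 6** (Deflation). *Let $k\le d$ and let $\ell\ge C\log(2d)$ be a polylogarithmic integer. From $d\ell$ samples of $\mu_z+g$, in time $\widetilde O(d^2k)$, we can find a rank-$k$ projection $\mathbf P$ such that the following hold with probability $1-2\gamma$. Write $\mathbf Q=\mathbf I-\mathbf P$.*

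1. *The matrix $\mathbf M=\frac1k\sum_a\mathbf Q\mu_a\mu_a^\top\mathbf Q$ has norm at most $\beta:=162$.*
2. *For $b$ fresh samples with $d\ell^2\le b\le e^\ell$, the matrix $\widehat{\mathbf M}=\frac1b\sum_i\mathbf Qx_ix_i^\top\mathbf Q-\mathbf Q$ has mean $\mathbf M$, and $\|\widehat{\mathbf M}-\mathbf M\|_{L^\ell}=O(\ell\sqrt{d/b})$.*

*Proof.* Write the sample matrix as $\mathbf X=\mathbf X_0+\mathbf G$, where the rows of $\mathbf X_0$ are means. With probability $1-\gamma$, $\|\mathbf G\|\le3\sqrt{d\ell}$ and every label occurs at least $d\ell/(2k)$ times.

Since $\sigma_{k+1}(\mathbf X)\le\|\mathbf G\|$, Fact 3 yields $\|\mathbf X_0\mathbf Q\|\le3\|\mathbf G\|$. The first claim follows from $\mathbf M\preceq\frac2{d\ell}\mathbf Q\mathbf X_0^\top\mathbf X_0\mathbf Q$. It also gives $\|\mathbf Q\mu_a\|^2\le\beta k$. The second claim is then Fact 4, with $\kappa=O(d+\ell)$ and $\|\mathbf S\|\le\beta+1$. ∎

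**Lemma 7.** *If the means are $C\log(2k)$-separated, we can estimate them within distance $2$ with probability $1-O(\gamma)$. This takes $\widetilde O(dk^2)+\mathrm{poly}(k)$ samples and $\widetilde O(d^2\,\mathrm{poly}(k))$ time.*

*Proof.* If $d\le2k$, use Fact 6. Otherwise apply Lemma 6, choosing $b=\widetilde O(dk^2)$ so that $\|\widehat{\mathbf M}-\mathbf M\|\le1/k$ with probability $1-\gamma$. As $\mathbf M$ has rank at most $k$, we have $\sigma_{k+1}(\widehat{\mathbf M})\le1/k$.

Apply Fact 3 to $\widehat{\mathbf M}$, computing products through the samples. This gives $\mathbf P'$ with $\|\mathbf M(\mathbf I-\mathbf P')\|\le3/k$. Since $\mathbf Q\mu_a\mu_a^\top\mathbf Q\preceq k\mathbf M$, we get $\|(\mathbf I-\mathbf P')\mathbf Q\mu_a\|\le\sqrt3$.

Every mean is therefore within $\sqrt3$ of the sum of the ranges of $\mathbf P$ and $\mathbf P'$. Project fresh samples onto this space, whose dimension is at most $2k$, and apply Fact 6. The total error is at most $\sqrt3+\frac14<2$. ∎

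### 4.3 Full guarantee

**Theorem 6.** *There is $\Lambda=\mathrm{polylog}(2k)$ such that the following hold for all means and all integers $q\ge1$.*

1. *$\mathsf R(\gamma^2/q,L)\le\mathsf P(q,L)+\gamma$ for every $L>0$.*
2. *$\mathsf P(\Lambda q,1)\le8\,\mathsf R(1/q,\Lambda)+\gamma$.*
3. *If the means are $\Lambda$-separated, then $n\ge\widetilde\Omega(d\cdot\mathrm{poly}(k))$ unlabeled samples of $\mu_z+g$ can be clustered in time $\widetilde O(n(d+k)q)$ with expected error at most*
$$\mathsf A(q,\Lambda/4)+O(\gamma)\le8\,\mathsf R(1/q,\Lambda)+O(\gamma).$$

*Proof.* Part 1 is Lemma 1. Take $\Lambda$ to be a sufficiently large integer with $\Lambda\ge\max(4\theta,hm/q)$. Part 2 follows from Proposition 1, with $c_a=\mu_a$, and Lemma 2.

For Part 3, apply Lemma 7 to at most $\gamma n$ samples, build the tree, and classify the others. The lower bound on $n$ makes the preprocessing time $\widetilde O(nd)$. ∎

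In particular, running the algorithm with parameter $\lceil q/\gamma^2\rceil$ gives error at most $8\,\mathsf P(q,\Lambda)+O(\gamma)$. It thus competes with every $q$-projection classifier that knows the means and faces noise of scale $\Lambda$.

**Corollary 1.** *Let the separation be $\Delta\ge\Lambda$, with $n$ as in Theorem 6. Error $O(\gamma)$ is achievable in time $\widetilde O(n(d+k)+ndk/\Delta^2)$. For $d\ge k$, some $\Delta$-separated mixture has $\mathsf P(q,1)>0.09$ for all $q\le k/(2048\Delta^2)$.*

*Proof.* By Lemma 3, $\mathsf A(q,\Lambda/4)=0$ for $q=\lceil\Lambda^2\min(k,d)/\Delta^2\rceil$. This gives the upper bound.

For the lower bound, take orthogonal means of norm $\Delta/\sqrt2$. Then $\operatorname{Cov}([k])\preceq\frac{\Delta^2}{2k}\mathbf I$, so $\mathsf A(256q,1/4)=1$. Lemma 2 and Lemma 1 with $\eta=1/16$ give $\mathsf P(q,1)\ge\frac18-\frac1{32}$. ∎

## 5 Clustering below $\sqrt k$ with $\widetilde O(dk)$ samples

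In this section the samples are $\mu_z+g$, and the separation bound $\Delta$ is known. We assume
$$k\le d,\qquad n\ge dk\log^Cn,\qquad\Delta\ge k^{1/4}\log^Cn.\tag{2}$$
Put $s=\max(1,k/\Delta^2)$ and $\ell=\Theta(\log n)$, with a large constant. Then $s^2\le k$ and $k/s\le\Delta^2$. Every stage uses fresh samples.

### 5.1 An implicit projection

Take $\mathbf P,\mathbf Q,\mathbf M$ from Lemma 6 and assume its conclusions. Set $N=\lceil200\beta s\ell\rceil$ and $b=CdN\ell^5$. From independent batches of size $b$, define for $j\in[\ell]$
$$\mathbf A_j=\mathbf I-\prod_{i=1}^N\big(\mathbf I-\widehat{\mathbf M}_{ij}/\beta\big).$$
Let $\mathbf F_0=\mathbf A_\ell\cdots\mathbf A_1$, and define $\mathbf F:\mathbb R^d\to\mathbb R^{2d}$ by $\mathbf Fx=(\mathbf Px,\mathbf F_0\mathbf Qx)$. This uses $\widetilde O(ds^2)$ samples. We never form these matrices explicitly.

**Lemma 8.** *With probability $1-\gamma$, we have $\|\mathbf F\|\le2$, $\|\mathbf F\|_F^2\le10k\ell$, and $\|\mathbf F(\mu_a-\mu_{a'})\|\ge0.8\Delta$ for all $a\ne a'$.*

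*Proof.* The matrix $\mathbf A:=\mathbb E\mathbf A_j=\mathbf I-(\mathbf I-\mathbf M/\beta)^N$ has rank at most $k$ and satisfies $0\preceq\mathbf A\preceq\mathbf I$. Lemma 6, Fact 5 and Markov's inequality show that, with probability $1-\ell e^{-\ell}$, every $j$ has $\|\mathbf A_j-\mathbf A\|\le1/(20\ell)$. Thus
$$\|\mathbf F_0-\mathbf A^\ell\|\le e^{1/20}-1\le0.06,$$
which bounds $\|\mathbf F\|$.

By telescoping, $\mathbf F_0-\prod_j(\mathbf A_j-\mathbf A)$ is a sum of $\ell$ products, each containing a factor $\mathbf A$. It has rank at most $k\ell$ and norm at most $2$. Hence $\|\mathbf F_0\|_F\le2\sqrt{k\ell}+\sqrt d\,(20\ell)^{-\ell}\le3\sqrt{k\ell}$.

Let $\delta=\mu_a-\mu_{a'}$, so that $\mathbf Q\delta\delta^\top\mathbf Q\preceq2k\mathbf M$. We can write $\mathbf I-\mathbf A^\ell=f(\mathbf M)$, where $0\le f(x)\le\min(1,\ell e^{-Nx/\beta})$ on $[0,\beta]$. Therefore
$$\|(\mathbf I-\mathbf A^\ell)\mathbf Q\delta\|^2\le2k\max_{0\le x\le\beta}xf(x)^2\le\frac{2k\ell\beta}N\le\frac{\Delta^2}{100}.$$
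It follows that $\|\mathbf F_0\mathbf Q\delta-\mathbf Q\delta\|\le0.16\|\delta\|$, so $\|\mathbf F\delta\|\ge0.8\|\delta\|$. ∎

**Lemma 9.** *With probability $1-O(\gamma)$, we can estimate all means within $\Delta/100$ using $\widetilde O(ds^2)$ samples and $\widetilde O(d^2k+d^2s^4)$ time.*

*Proof.* Let $\eta=10^{-4}/(s\ell)$. Let $\boldsymbol\Gamma$ be a normalized Gaussian JL matrix with $m=\lceil C\ell/\eta^2\rceil=\widetilde O(s^2)$ rows. Compute $\boldsymbol\Gamma\mathbf F$ by multiplying through its factors from the left. Each batch costs $O(mdb)$, for a total of $\widetilde O(d^2s^4)$.

Take $n_1=\lceil Cds\ell^2\rceil$ further samples. Consider two of them, $x$ and $x'$, whose means differ by $\delta$. By Hanson–Wright and Lemma 8, with high probability all such pairs satisfy
$$\Big|\,\|\mathbf F(x-x')\|^2-2\|\mathbf F\|_F^2-\|\mathbf F\delta\|^2\Big|=O\big(\ell\sqrt k+\sqrt\ell\,\|\mathbf F\delta\|\big)\le\frac{\Delta^2+\|\mathbf F\delta\|^2}{100}.$$
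The last inequality uses (2).

By JL, $\boldsymbol\Gamma$ preserves these squared distances and $\|\mathbf F\|_F^2$ within a factor $1\pm\eta$. This adds error at most $\eta(40k\ell+2\|\mathbf F\delta\|^2+\Delta^2)\le(\Delta^2+\|\mathbf F\delta\|^2)/100$. So the statistic
$$\|\boldsymbol\Gamma\mathbf F(x-x')\|^2-2\|\boldsymbol\Gamma\mathbf F\|_F^2$$
is at most $\Delta^2/50$ for equal labels, and at least $\Delta^2/2$ for different labels.

Sketch the $n_1$ samples and group them by comparing each with one representative of every existing group. This recovers their labels exactly, in time $O(n_1m(d+k))=\widetilde O(d^2s^3)$. With high probability every group has at least $n_1/(2k)$ points, and its average has squared error $O(k(d+\ell)/n_1)\le\Delta^2/10^4$. ∎

### 5.2 Full algorithm

**Theorem 7.** *Under (2), we can cluster with expected error $O(\gamma)$ in time $\widetilde O(nds+d^2s^4)$. If also $\Delta\ge k^{0.34}$, the time can be reduced to $O(n^{1+\epsilon_0}d)$ for any fixed $\epsilon_0>0$.*

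*Proof.* Obtain centers $c_a$ from Lemma 9. This uses at most $\gamma n$ points, which we count as errors. Compute a basis of the span $H$ of the centers in time $O(dk^2)$. Draw a random subspace $V\subseteq H$ of dimension $m'=\min(\dim H,\lceil Cs\ell\rceil)$. Assign each remaining point to its nearest center after projection onto $V$, in total time $\widetilde O(nds)$.

Let $\Delta'=\Delta\sqrt{m'/\dim H}$, which is at least a large multiple of $\sqrt\ell$. By JL, with high probability the projected centers are $0.8\Delta'$-separated and $\|\Pi_V(c_a-\mu_a)\|\le0.02\Delta'$ for all $a$. By Fact 7, a point is mislabeled only if one of $k$ standard Gaussians exceeds $0.38\Delta'$ in absolute value. With high probability this happens for no point.

For the second claim, $s\le k^{0.32}$. A matrix product with dimensions $d,d,d^{0.32}$, in any order, takes time $d^{2+o(1)}$ [VXXZ24]. Split the products with the batches in Lemma 9 into such blocks. Up to logarithms, their cost becomes
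$$s^2(1+s^2/d^{0.32})\,d^{2+o(1)}\le k^{0.96}d^{2+o(1)} .$$
The other steps of that lemma already cost $\widetilde O(d^2k+d^2s^3)=\widetilde O(nd)$. The final assignment consists of products with dimensions $(n,d,m')$ and $(n,m',k)$. Blocking them in the same way costs $\widetilde O(nd^{1+o(1)})$. ∎

## 6 Hardness from the light bulb problem

There are $n$ left bulbs and $n$ right bulbs. At each time step, independently, every bulb shows a uniform sign. The signs are independent, except that one unknown left–right pair has a known constant correlation $\rho>0$. Reading a sign costs unit time, and the task is to find the pair. Comparing all pairs takes time $\widetilde O(n^2)$.

### 6.1 Making the bulbs Gaussian

Let $\ell=\lceil C\log(nd)\rceil$, $c=1/(8\ell)$ and $\rho_1=c^2\rho$.

**Lemma 10.** *A randomized map, running in expected time $\mathrm{poly}(\ell)$, converts $\ell$ signs of a bulb into a real number with the following guarantees up to total variation $2^{-\ell}$. Each bulb gives a standard Gaussian, and the planted pair gives jointly Gaussian outputs of correlation $\rho_1$.*

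*Proof.* Let $\varphi$ be the standard Gaussian density and $h_j$ the orthonormal Hermite polynomials. For signs $b_1,\dots,b_\ell$, consider the signed density
$$\varphi(u)\Big(1+\sum_{j=1}^\ell c^jh_j(u)\,b_1\cdots b_j\Big).$$
It integrates to $1$. For $|u|\le\ell$ we have $|h_j(u)|\le(|u|+\sqrt j)^j\le(2\ell)^j$, so the parenthesis lies in $[\frac23,\frac43]$. By Cauchy–Schwarz, the absolute mass outside this interval is $e^{-\Omega(\ell^2)}$. We sample from the normalized restriction to the interval by rejection.

Averaging the signed density over the signs gives $\varphi$. Averaging the product of the two signed densities over the planted pair's signs gives
$$\varphi(u)\varphi(w)\sum_{j=0}^\ell\rho_1^jh_j(u)h_j(w).$$
This is the truncated Mehler expansion of the desired density. The omitted terms have $L^1$ norm at most $\sum_{j>\ell}\rho_1^j$. ∎

### 6.2 Full reduction

**Theorem 8.** *Let $1\le\Delta\le\sqrt d/\log^C(nd)$ and $n\ge\max(20k,\,dk/\Delta^2)$. Suppose an algorithm clusters $n$ samples from every $\Delta$-separated uniform mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$, with expected error at most $0.01$, in time $T$. Then the light bulb problem can be solved with high probability in time*
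$$\widetilde O\Big((T+nd)\cdot\frac{n\Delta^2}{dk}\Big).$$

*Proof.* It suffices to decide whether a planted pair is present. The pair can then be located by binary search, replacing discarded bulbs with independent ones. We use Lemma 10 only $\mathrm{poly}(nd)$ times, so we may treat its outputs as exactly Gaussian.

Let $t=\lfloor\rho_1^2d/\Delta^2\rfloor\ge1$ and $\rho_2=\rho_1/\sqrt t$. Divide the left bulbs into batches of size $kt\le n$, padding the last with independent bulbs. There are $\widetilde O(n\Delta^2/(dk))$ batches. For each batch, perform $C\ell$ independent trials of the following procedure on fresh time steps.

1. Produce a standard Gaussian vector in $\mathbb R^d$ from each bulb in the batch, and a vector $w_j$ from each right bulb $j$.
2. Split the batch at random into $k$ groups of size $t$. Let $\mu_a$ be $\rho_2/\sqrt t$ times the sum of the vectors in group $a$.
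3. Draw independent uniform labels $z_j$. Run the clustering algorithm for at most $T$ steps on the points $x_j=w_j+\mu_{z_j}$, in random order.
4. For each $j$, choose a random other member $j'$ of its output cluster. *Flag* $j$ if there is none, or if $z_{j'}\ne z_j$.

Each trial takes time $\widetilde O(T+nd)$.

*The batch has no planted bulb.* The means are independent $\mathcal N(0,\rho_2^2\mathbf I)$ vectors. With high probability their squared distances are at least $\rho_2^2d\ge\Delta^2$. The points $x_j$ are then a valid sample from a separated mixture.

A matched cluster with at least two points, $r$ of them mislabeled, produces at most $2r$ flags in expectation. Matched singletons produce at most $k$ flags in total. All points of unmatched clusters already count as errors. By the random ordering, each $j$ is flagged with probability at most $0.02+k/n+o(1)\le0.1$.

*The batch has the planted bulb.* Let $a$ be its group and $j$ its partner. Gaussian conditioning gives $w_j=\mu_a+\sqrt{1-\rho_2^2}\,g$, where $a$ is uniform and $a$, $g$ and the means are independent. Hence
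$$x_j=\mu_a+\mu_{z_j}+\sqrt{1-\rho_2^2}\,g .$$
Exchanging $a$ and $z_j$ changes neither the dataset nor any other label. So $z_{j'}$ equals $a$ exactly as often as it equals $z_j$. Thus $j$ is flagged with probability at least $\frac12(1-1/k)\ge\frac14$. This case assumes nothing about the algorithm's correctness.

Report a planted pair if, for some batch, some index is flagged in more than one sixth of the trials. Chernoff and union bounds complete the proof. ∎

For example, take $d=k^{\epsilon_0}$, $n=\widetilde\Theta(dk)$ and $\Delta=\sqrt d/\log^C(nd)$. Almost-linear clustering would then solve the light bulb problem in time $n^{1+O(\epsilon_0)}$. At a separation larger by only a polylogarithmic factor, Theorem 5 clusters in time $\widetilde O(nd)$.
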